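# How Much Can Local Normalization Gain? Sharp Bounds for Kernel Integrated $R^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel integrated $R^2$, denoted $D$, normalizes the explained variance of every kernel feature separately. The kernel measure of association $\eta$ normalizes only once. For the rank-based predecessors of these measures, local normalization amplifies dependence in the tails by an unbounded factor. We ask how large $D/\eta$ can be, and prove that (i) for radial kernels $\kappa$ on $\mathbb R^d$ that are mixtures of Gaussians, the ratio is bounded for every response distribution if and only if $\kappa$ is integrable, (ii) for dependence escaping to the tails, the sharp constant is $\int\kappa/\int\kappa^2$, and (iii) for the Gaussian kernel, the largest ratio over all joint laws is $\tau2^{d/2}+d/\tau$ up to absolute constants, where $\tau$ is the variance of the feature map. With the Gaussian kernel and light tails, local normalization attenuates escaping dependence. The bounds hold on every sample for the RKHS-based estimators. With fixed marginals and tuning parameters, every sequence of alternatives detected by the permutation test built on $D$ is also detected by the one built on $\eta$. The converse fails by a polynomial factor in the sample size.

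## 1 Introduction

Dividing a discrepancy by its pointwise variance is a classical way to make a statistic sensitive to tails (Anderson and Darling, 1952). Azadkia and Roudaki (2025) applied it to the dependence measure $\xi$ of Dette et al. (2013) and Chatterjee (2021), obtaining the integrated $R^2$, denoted $\nu$. For continuous responses, $\nu/\xi$ is at least $2/3$ and has no upper bound.

Both measures have kernel versions. Deb et al. (2020) extended $\xi$ to the globally normalized $\eta$. Roudaki et al. (2026) extended $\nu$ to the locally normalized kernel integrated $R^2$, denoted $D$, aiming to retain its sensitivity to tail and oscillatory dependence. They compare $D$ with $\eta$ numerically. This leaves a basic question: *by how much can $D$ exceed $\eta$, and does the excess come from the tails?*

To our knowledge, the question has not been studied. The closest result is that of Azadkia and Roudaki (2025, Section 6.1), who compare the weights in the estimators of $\nu$ and $\xi$. Studentized evaluations of mean embeddings appear in Chwialkowski et al. (2015), Jitkrittum et al. (2017), and Scetbon and Varoquaux (2019), at finitely many locations. In $D$, the locations fill the support of the response, and the reciprocal variance need not be integrable. Our **contributions** are as follows.

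1. On general spaces, we bound the gain for escaping dependence by a single constant $\Gamma(k)$ attached to the kernel.
2. We compute $\Gamma(k)$ for every Gaussian mixture kernel and show that the bound is sharp. It equals $2^{d/2}$ for the Gaussian kernel and $2^d$ for the Laplace kernel.
3. For the Gaussian kernel, we determine the largest value of $D/\eta$ up to absolute constants, and asymptotically exactly as $d\to\infty$. We also compute the tail gain exactly for heavy, exponential and light tails.
4. We transfer the comparison to the RKHS-based estimators and their permutation tests.

The **outline** is as follows. Sections 2 and 3 fix notation and recall the four measures. Section 4 defines and bounds the gain, Section 5 treats the Gaussian kernel, and Section 6 treats estimation and testing. Proofs are in the appendix.

## 2 Notations

**General conventions.** We write $|\cdot|$ for the Euclidean norm, $x_+=\max(x,0)$, and $a\asymp b$ if $a/b$ is bounded above and below by positive constants. The Fourier transform is $\mathcal F f(\omega)=\int f(z)e^{-i\langle\omega,z\rangle}dz$. The centering matrix is $\mathbf H=\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$.

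**Probability measures.** The response $Y$ takes values in $\mathcal Y$ and has law $P$, and $Y'$ is an independent copy. The covariate $X$ takes values in any measurable space. For a bounded function $a$ on $\mathcal Y^2$ and a finite measure $Q$, let $I_a(Q)=\iint a\,dQ\,dQ$.

**Kernels and RKHS.** The kernel $k$ on $\mathcal Y$ satisfies $k(y,y)=1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$, and $\mu_k(Q)=\int k(\cdot,u)\,dQ(u)$. Put

$$\mu=\mu_k(P),\qquad m(y)=\mathbb E\,k^2(Y,y),\qquad V=m-\mu^2,\qquad \tau=\tau(P)=1-I_k(P)=1-\|\mu\|^2 .$$

Thus $V(y)$ is the variance of $k(Y,y)$, and $\tau$ is the variance of $k(\cdot,Y)$ in $\mathcal H$. Finally, let

$$g_x=\mu_k(\mathbb P_{Y\mid X=x})-\mu,\qquad \|g\|_V^2=\int \frac{g^2}{V}\,dP .$$

## 3 Related Dependence Measures

For real $Y$ with continuous distribution function $F$, let $N(y)=\mathbb V(\mathbb P(Y>y\mid X))$. Then

$$\xi=6\int N\,dF,\qquad \nu=\int\frac{N}{F(1-F)}\,dF\ \ge\ \tfrac23\,\xi .$$

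Let $R^2(y)=\mathbb E[g_X(y)^2]/V(y)$ be the fraction of the variance of $k(Y,y)$ explained by $X$. The kernel measures are

$$\eta=\frac{\mathbb E\|g_X\|^2}{\tau},\qquad D=\int R^2\,dP=\mathbb E\|g_X\|_V^2. \tag{1}$$

Since $|g(y)|\le\|g\|$, we have $D\le\tau\eta\int V^{-1}dP$. This integral already diverges for the Gaussian kernel and a Laplace-distributed response (see Appendix A.3).

## 4 The Gain of Local Normalization

**Assumption 1.** (i) $\mathcal Y$ is a locally compact Polish space and $P$ is non-degenerate. (ii) $k$ is continuous and characteristic, $0\le k(u,y)<1$ for $u\ne y$, and each $k(\cdot,y)$ vanishes at infinity.

Under this assumption, $V$ is continuous and positive on $\operatorname{supp}P$.

**Definition 1 (Gain).** The *gain* $G(P)$ is the supremum of $D/\eta$ over all dependent pairs $(X,Y)$ with $Y\sim P$. A sequence of such pairs is *escaping* if $R_j^2(y)/\eta_j\to0$ for every $y\in\operatorname{supp}P$. The *tail gain* $G_\infty(P)$ is the supremum of $\limsup_j D_j/\eta_j$ over escaping sequences, with $\sup\emptyset=0$.

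**Remark 1.** Along an escaping sequence, every fixed location eventually sees a negligible part of the dependence. For example, take $Y\sim N(0,1)$, the Gaussian kernel of bandwidth $h$, and $X\in\{-1,1\}$.

1. Let $X$ reveal the sign of $Y$ only when $|Y|>t$, and let $t\to\infty$. This sequence escapes (Proposition 1).
2. Let $\mathbb E[X\mid Y]=\sin(jY)$. Gaussian integration gives $g_X(y)^2\le e^{-j^2h^2/(1+h^2)}$ and $\eta_j\asymp e^{-j^2h^2/(2+h^2)}$, so this oscillatory sequence also escapes.

Dependence that remains visible in the bulk is governed by $G(P)$.

The relevant constant of the kernel is

$$\Gamma=\Gamma(k)=\sup_Q\frac{I_k(Q)}{I_{k^2}(Q)},$$

where $Q$ ranges over probability measures on $\mathcal Y$. It is a smooth analogue of the constant in the "123 theorem" of Alon and Yuster (1995), which compares $\mathbb P(|Y-Y'|\le 2)$ with $\mathbb P(|Y-Y'|\le1)$.

**Theorem 1.** *Under Assumption 1, if $\Gamma<\infty$, then $G(P)<\infty$ and $G_\infty(P)\le\tau\Gamma$.*

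We can compute $\Gamma$ for the usual radial kernels.

**Assumption 2.** $\mathcal Y=\mathbb R^d$, $P$ is non-degenerate, and $k(u,y)=\kappa(u-y)$, where $\kappa(z)=\int e^{-t|z|^2}d\Lambda(t)$ for a probability measure $\Lambda$ on $(0,\infty)$.

These are the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension (Schoenberg, 1938). They include the Matérn family, and they satisfy Assumption 1.

**Theorem 2.** *Under Assumption 2, the following hold.*

*(i) If $\int\kappa<\infty$, then $\Gamma=\int\kappa\big/\int\kappa^2$. Otherwise $\Gamma=\infty$.*

*(ii) If $\int\kappa<\infty$, then $\sup\{G(P):\tau(P)\ge\tau_0\}<\infty$ for every $\tau_0\in(0,1)$.*

*(iii) In both cases there are laws $P$, with $\tau(P)$ arbitrarily close to $1$, for which $G_\infty(P)=\tau\Gamma$.*

*In particular, $G(P)<\infty$ for every $P$ if and only if $\kappa$ is integrable.*

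| Kernel | $\kappa(z)$ | $\sup_PG_\infty(P)$ |
|---|---|---|
| Gaussian | $e^{-\lvert z\rvert^2/(2h^2)}$ | $2^{d/2}$ |
| Laplace | $e^{-\lvert z\rvert/h}$ | $2^d$ |
| Inverse multiquadric, $0<2a\le d$ | $(1+\lvert z\rvert^2)^{-a}$ | $\infty$ |

*Table 1: Largest tail gain for some common kernels.*

**Remark 2.**

1. The laws in (iii) are uniform on large cubes, and the dependence lives on those cubes. For integrable $\kappa$, the variance $V$ is almost constant there. The largest tail gain is therefore reached where the local normalization barely varies.
2. The closest technical antecedent is the covering lemma of Devroye and Krzyżak (1989), which bounds $\sup_u\int\kappa(y-u)/(\kappa*P)(y)\,dP(y)$ uniformly in $P$. It has an uncentered denominator and a covering constant. To obtain exact constants, we use the duality argument behind Selberg's inequality (Bombieri, 1971). The Fourier comparison in (i) is standard for a single Gaussian (see Belkin, 2018); mixtures require an additional correlation inequality.

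## 5 The Gaussian Kernel

In this section $\kappa(z)=e^{-|z|^2/(2h^2)}$ with arbitrary $h>0$, and $P$ is non-degenerate. We start with the exact tail gain.

**Theorem 3.** *If $P$ has a positive density $p$ with $p(y)/m(y)\to c\in[0,\infty)$ as $|y|\to\infty$, then $G_\infty(P)=\tau c\,(2\pi h^2)^{d/2}$. In particular, for $p(y)\propto e^{-(|y|/s)^\alpha}$,*

$$G_\infty(P)=\tau\,2^{d/2}\times\begin{cases}1,&0<\alpha<1,\\ e^{-h^2/(4s^2)},&\alpha=1,\\ 0,&\alpha>1.\end{cases}$$

With light tails, the variance of $k(Y,y)$ at a remote $y$ comes mostly from values of $Y$ much nearer the centre. Dividing by it does not compensate for the small weight $dP(y)$ in (1).

Our main result requires no condition on the joint law.

**Theorem 4.** *Let $c_d=\min\{7,\,1+13/\sqrt d\}$. For every pair $(X,Y)$,*

$$D\le\Big(c_d\,\tau\,2^{d/2}+\frac{4(d+2)}{\tau}\Big)\,\eta. \tag{2}$$

*Conversely, for every $d\ge1$ and $\tau\in(0,1)$,*

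$$\sup_{P:\,\tau(P)=\tau}G(P)\ \ge\ \max\Big\{\tau\,2^{d/2},\ \frac{d}{24\,\tau}\Big\}. \tag{3}$$

**Remark 3.**

1. For fixed $\tau$, the supremum in (3) equals $(1+o(1))\,\tau2^{d/2}$ as $d\to\infty$.
2. If $h$ is a median of $|Y-Y'|$, then $\tau\ge(1-e^{-1/2})/2$. Hence $D\le(7\cdot2^{d/2}+21(d+2))\,\eta$ for every joint law.
3. The term $d/\tau$ is attained by perturbing the scale of a normal response. Thus $D$ has a real advantage for heteroscedastic dependence when the bandwidth is large.

The next result shows that local normalization can act in opposite directions on the rank-based and kernel-based measures.

**Proposition 1.** *Let $Y\sim N(0,1)$ and $q=\mathbb P(Y>t)$. Let $X=\operatorname{sign}(Y)$ if $|Y|>t$, and let $X$ be an independent uniform sign otherwise. As $t\to\infty$, these pairs are escaping, $\eta\sim2q^2/\tau$, and*

$$\frac\nu\xi\sim\frac13\log\frac1q,\qquad \frac D\eta=q^{\gamma+o(1)},\qquad \gamma=\frac{2h^2}{h^4+2h^2+4}.$$

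For example, $\gamma=1/3$ when $h^2=2$.

## 6 Estimation and Testing

Let $k_{\mathcal X}$ be a bounded measurable kernel with separable RKHS, such that $k_{\mathcal X}(\cdot,X)$ is not a.s. constant. Given a sample of size $n$, let $\mathbf K_X,\mathbf K_Y$ be the Gram matrices and $\tilde{\mathbf K}_X,\tilde{\mathbf K}_Y$ their doubly centered versions. For $\lambda>0$, put $\mathbf S=\tilde{\mathbf K}_X(\tilde{\mathbf K}_X+n\lambda\mathbf I_n)^{-1}$. Let $\hat V$ and $\hat\tau$ be $V$ and $\tau$ for the empirical law $P_n$ of the responses.

Since $\mathbf S\mathbf 1_n=0$, the RKHS-based estimators of Roudaki et al. (2026) and Huang et al. (2022) reduce to

$$\hat D=\frac1{n^2}\sum_{i=1}^n\frac{|\mathbf S\mathbf K_Y\mathbf e_i|^2}{\hat V(Y_i)},\qquad \hat\eta=\frac{\operatorname{Tr}(\mathbf S\tilde{\mathbf K}_Y\mathbf S)}{\operatorname{Tr}(\tilde{\mathbf K}_Y)},$$

where $\mathbf e_i$ is the $i$-th basis vector. Write $\pi_D$ and $\pi_\eta$ for their exact permutation $p$-values.

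**Theorem 5.** *Suppose that Assumption 2 holds with $\int\kappa<\infty$.*

*(i) On every sample whose responses are not all equal, $\hat D\le G(P_n)\,\hat\eta$. In particular, for the Gaussian kernel, (2) holds for $\hat D,\hat\eta,\hat\tau$, even if $h$ and $\lambda$ depend on the data.*

*(ii) Fix the kernels, $\lambda$, and both marginal laws. Let the sample be i.i.d. from a joint law that may depend on $n$. If $\pi_D\to0$ in probability, then $\pi_\eta\to0$ in probability.*

*(iii) In the model of Proposition 1, with fixed kernels and $\lambda$, let $nq^2\to\infty$ and $nq^{2+\gamma'}=\mathcal O(1)$ for some $\gamma'\in(0,\gamma)$. Then $\pi_\eta\to0$ in probability, while $1/\pi_D=\mathcal O_{\mathbb P}(1)$.*

**Remark 4.**

1. Parts (ii) and (iii) concern rates of detection. They leave room for constant-factor improvements in power, such as those in the heteroscedastic experiment of Roudaki et al. (2026). We make no claim about their nearest-neighbour estimator.
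2. Their $\mathrm{SO}(3)$ experiment is outside our setting, because the function $\pi\theta(\pi-\theta)/(8\sin\theta)$ of the rotation angle $\theta$ is not positive definite. It equals $a=\pi^2/8$ at $\theta\in\{0,\pi\}$ and $b=\pi^3/32<a$ at $\theta=\pi/2$. Take the identity and two half-turns whose axes meet at $45^\circ$. The coefficients $(2,-1,-1)$ give the quadratic form $2(b-a)<0$.

## A Proofs

The proofs use three lemmas from Appendix B and two external results from Appendix C.

### A.1 Proof of Theorem 1

On a compact set $K\subset\operatorname{supp}P$, we have $V\ge v_K>0$, and hence $R^2\le\tau\eta/v_K$. By dominated convergence,

$$\int_KR_j^2\,dP=o(\eta_j)\quad\text{along every escaping sequence.} \tag{A.1}$$

Every element of $\mathcal H$ is a uniform limit of linear combinations of the functions $k(\cdot,y)$, so it vanishes at infinity. For $0<\epsilon<1/(2\Gamma)$, the set $K=\{\mu\ge\epsilon\}\cap\operatorname{supp}P$ is therefore compact. Applying Lemma B.2 to $g_X$ and taking expectations gives

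$$D\le\int_KR^2\,dP+\frac{\tau\Gamma}{1-2\epsilon\Gamma}\,\eta .$$

The first term is at most $\tau\eta/v_K$, so $G(P)<\infty$. The bound on $G_\infty(P)$ follows from (A.1) by letting $\epsilon\to0$. ∎

### A.2 Proof of Theorem 2

*Proof of (i).* Let $Q_j$ be uniform on $[0,j]^d$, and put $e_j=I_k(Q_j)$ and $e_j'=I_{k^2}(Q_j)$. By monotone convergence,

$$j^de_j=\int\kappa(z)\prod_{i=1}^d\Big(1-\frac{|z_i|}j\Big)_+dz\ \longrightarrow\ \int\kappa, \tag{A.2}$$

and likewise $j^de_j'\to\int\kappa^2$.

Suppose that $\int\kappa=\infty$. For every $\delta>0$ there is a ball $B$ with $\kappa^2\le\delta\kappa+\mathbb 1_B$. Hence $e_j'/e_j\le\delta+\operatorname{vol}(B)/(j^de_j)\to\delta$. It follows that $e_j/e_j'\to\infty$ and $\Gamma=\infty$.

Suppose that $\int\kappa<\infty$. Then $\Gamma\ge\lim e_j/e_j'=\int\kappa/\int\kappa^2$. For the reverse bound, define

$$d\tilde\Lambda(t)=\frac{(\pi/t)^{d/2}\,d\Lambda(t)}{\int\kappa},\qquad r(t)=\int\Big(\frac t{s+t}\Big)^{d/2}d\Lambda(s).$$

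Then $\tilde\Lambda$ is a probability measure, and $\mathcal F\kappa(\omega)=(\int\kappa)\int e^{-|\omega|^2/(4t)}d\tilde\Lambda(t)$. Moreover,

$$\mathcal F(\kappa^2)(\omega)=\iint\Big(\frac\pi{s+t}\Big)^{d/2}e^{-\frac{|\omega|^2}{4(s+t)}}\,d\Lambda(s)\,d\Lambda(t)\ \ge\ \Big(\int\kappa\Big)\int e^{-\frac{|\omega|^2}{4t}}\,r(t)\,d\tilde\Lambda(t).$$

Equality holds at $\omega=0$, so $\int r\,d\tilde\Lambda=\int\kappa^2/\int\kappa$. Both $r(t)$ and $e^{-|\omega|^2/(4t)}$ are non-decreasing in $t$, so their covariance under $\tilde\Lambda$ is non-negative. This yields

$$\mathcal F(\kappa^2)\ge\frac{\int\kappa^2}{\int\kappa}\,\mathcal F\kappa .$$

Integrating against $(2\pi)^{-d}|\mathcal FQ|^2$ gives $I_{k^2}(Q)\ge(\int\kappa^2/\int\kappa)\,I_k(Q)$, as required. In both cases we have also shown that $e_j/e_j'\to\Gamma$.

*Proof of (ii).* If $\tau\ge\tau_0$, then $\mu(y)\le\|\mu\|\le b:=\sqrt{1-\tau_0}$ for every $y$. Tile $\mathbb R^d$ by a grid of cubes $(C_i)_{i\in\mathbb Z^d}$ so small that $k\ge(1+b)/2$ on each $C_i\times C_i$. Put $\bar\kappa_{i-j}=\sup_{C_i\times C_j}k$. Since $\kappa$ is radially decreasing and integrable, $A=\sum_i\bar\kappa_i<\infty$. For every $Q$,

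$$I_k(Q)\le A\sum_iQ(C_i)^2\le\frac{4A}{(1-b)^2}\,I_{(k-b)_+^2}(Q).$$

Lemma B.2 with $\epsilon=b$ gives $G(P)\le4A/(1-b)^2$.

*Proof of (iii).* Fix $\delta\in(0,1/2)$. Choose $a_j\in(0,\delta]$ with $2\sum_ja_j=1$, and let $\delta_j=a_je_j'/j$. Place two translates $Q_j^\pm$ of each $Q_j$ so that $k(u,y)\le\delta_j$ whenever $y\in\operatorname{supp}Q_j^\pm$ and $u$ lies in the support of any other translate or satisfies $|u|\le j$. This can be done successively, because $\kappa$ vanishes at infinity and each step has finitely many constraints.

Let $P=\sum_ja_j(Q_j^++Q_j^-)$. Then $I_k(P)\le2\sum_ja_j^2+\delta\le2\delta$, so $\tau\ge1-2\delta$.

By Lemma B.1, a multiple of $g_j=\mu_k(Q_j^+)-\mu_k(Q_j^-)$ is realized by a binary covariate. For $j\ge2$, the construction gives

$$\|g_j\|^2\ge2e_j-2\delta_j\ge2e_j(1-1/j),\qquad \int V\,dQ_j^\pm\le\int m\,dQ_j^\pm\le a_je_j'(1+1/j).$$

Since $\|g_j\|^2=\int g_j\,d(Q_j^+-Q_j^-)$, the Cauchy–Schwarz inequality gives

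$$\frac{\|g_j\|_V^2}{\|g_j\|^2}\ge\frac{a_j\|g_j\|^2}{\int V\,d(Q_j^++Q_j^-)}\ge\frac{e_j}{e_j'}\cdot\frac{j-1}{j+1}\longrightarrow\Gamma .$$

For $|y|\le j$ we have $g_j(y)^2/\|g_j\|^2\le\delta_j^2/e_j\le j^{-2}$, so the sequence escapes. Thus $G_\infty(P)\ge\tau\Gamma$. If $\Gamma<\infty$, Theorem 1 gives equality. ∎

### A.3 Proof of Theorem 3

We first show that $V/m\to1$ at infinity. Fix $R>0$ and let $|y|>R+2$. The unit ball centred at $(R+2)y/|y|$ has probability at least some $c_R>0$. Hence

$$m(y)\ge c_R\,e^{-(|y|-R-1)^2/h^2},\qquad \mu(y)\le e^{-(|y|-R)^2/(2h^2)}+\sqrt{m(y)\,\mathbb P(|Y|>R)},$$

where the second bound uses Cauchy–Schwarz. Thus $\limsup\mu^2/m\le\mathbb P(|Y|>R)$ for every $R$. It follows that $V/m\to1$ and $p/V\to c$.

*Upper bound.* For $g\in\mathcal H$, we have $\|g\|^2=(2\pi)^{-d}\int|\mathcal Fg|^2/\mathcal F\kappa$ and $\mathcal F\kappa\le\int\kappa$. Therefore $\int g^2\,dy\le\|g\|^2\int\kappa$. Given $\delta>0$, we have $p/V\le c+\delta$ outside some compact set. Together with (A.1), this gives $G_\infty(P)\le\tau(c+\delta)\int\kappa$.

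*Lower bound.* Let $C_j$ be a cube of side $j$ at distance at least $j$ from the origin, and put $g_j=\int_{C_j}k(\cdot,u)\,du$. By (A.2), $\|g_j\|^2=\int_{C_j}g_j\,dy\sim j^d\int\kappa$. Cauchy–Schwarz gives

$$\frac{\|g_j\|_V^2}{\|g_j\|^2}\ge\Big(\inf_{C_j}\frac pV\Big)\frac{\|g_j\|^2}{j^d}\longrightarrow c\int\kappa .$$

Also, $g_j/\|g_j\|\to0$ pointwise, since $0\le g_j\le\int\kappa$. By Lemma B.1, approximate $g_j/\|g_j\|$ within $1/j$ in $\mathcal H$ by a multiple of a realizable function. Both limits persist, because $\|\cdot\|_V\le C\|\cdot\|$ on $\mathcal H$ by the proof of Theorem 2(ii). Hence $G_\infty(P)=\tau c\int\kappa=\tau c\,(2\pi h^2)^{d/2}$.

*The examples.* We have

$$\frac{m(y)}{p(y)}=\int e^{-|z|^2/h^2}\,\frac{p(y+z)}{p(y)}\,dz .$$

By symmetry, let $y\to\infty$ along the first axis. For $\alpha\le1$, the density ratio is at most $e^{(|z|/s)^\alpha}$. It tends to $1$ if $\alpha<1$ and to $e^{-z_1/s}$ if $\alpha=1$. The integral thus tends to $(\pi h^2)^{d/2}$ and $(\pi h^2)^{d/2}e^{h^2/(4s^2)}$, respectively. For $\alpha>1$, the ratio diverges on $\{z_1<0\}$, so $c=0$ by Fatou's lemma. ∎

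### A.4 Proof of Theorem 4

*Proof of (2).* By (1), it suffices to show that

$$\|g\|_V^2\le\Big(c_d\,2^{d/2}+\frac{4(d+2)}{\tau^2}\Big)\|g\|^2\qquad\text{for all }g\in\mathcal H. \tag{A.3}$$

Theorem 2 gives $\Gamma=2^{d/2}$. Let $0<\delta\le1/4$, $\epsilon=\delta/\Gamma$, and $\psi(x)=x\log^2x$. We cover the support by three regions and bound their contributions to $\|g\|_V^2/\|g\|^2$.

- **Region $\mu\le\epsilon$.** By Lemma B.2, the contribution is at most $\Gamma/(1-2\delta)\le\Gamma(1+4\delta)$.

- **Region $\epsilon<\mu\le e^{-2}$.** The function $\psi$ increases on $(0,e^{-2}]$, and $\log(1/\epsilon)\ge\frac{d+4}2\log2$. By Lemma B.3, the contribution is at most
$$\frac{d+2}{\psi(\epsilon)}\le\frac{4(d+2)\,\Gamma}{\delta\,(d+4)^2\log^22}\le\frac{8.4\,\Gamma}{\delta\,(d+6)} .$$

- **Region $\mu>e^{-2}$.** Write $\mu(y)=e^{-s}$ with $0<s<2$. Since $\mu(y)\le\|\mu\|$ and $\sinh s\le se^{s^2/6}\le se^{s/2}$,
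$$\tau\le1-\mu(y)^2=2e^{-s}\sinh s\le2\sqrt{\psi(\mu(y))}.$$
By Lemma B.3, the contribution is at most $4(d+2)/\tau^2$.

With $\delta=1/4$, the total coefficient of $\Gamma$ is $2+33.6/(d+6)$. This is at most $7$ for all $d$, and at most $1+13/\sqrt d$ for $d<16$. For $d\ge16$, the choice $\delta=d^{-1/2}$ gives a coefficient of at most $1+12.4/\sqrt d$. This proves (A.3).

*Proof of (3).* For $p\propto e^{-(|y|/s)^{1/2}}$, the value $\tau(P)$ is continuous in $s$, with limits $0$ and $1$ as $s\to0$ and $s\to\infty$. Theorem 3 therefore gives the lower bound $\tau2^{d/2}$ for every $\tau$. For $\tau\ge1/2$, this exceeds $d/(24\tau)$.

Let $\tau<1/2$, and rescale so that $h=1$. Put $\mu_s=\mu_k(N(0,s\mathbf I_d))$, so that $\langle\mu_s,\mu_{s'}\rangle=(1+s+s')^{-d/2}$. Take $P=N(0,s\mathbf I_d)$ with $(1+2s)^{-d/2}=1-\tau$, and let $g=\partial_s\mu_s\in\mathcal H$. Differentiating the inner product gives

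$$\frac{(\int g\,dP)^2}{\|g\|^2}=\frac{\langle g,\mu_s\rangle^2}{\|g\|^2}=\frac d{d+2}\,(1-\tau)\ge\frac{1-\tau}3 .$$

Put $r=2s/(1+2s)=1-(1-\tau)^{2/d}$. Then $r\le4\tau\log2/d$, and

$$\int V\,dP\le\mathbb V\big(k(Y,Y')\big)=(1+4s)^{-d/2}\big(1-(1-r^2)^{d/2}\big)\le(1-\tau)\,d\,r^2\le\frac{8(1-\tau)\tau^2}d .$$

By Cauchy–Schwarz, $\|g\|_V^2\ge(\int g\,dP)^2/\int V\,dP$. Hence $\tau\|g\|_V^2/\|g\|^2\ge d/(24\tau)$. Lemma B.1 and (A.3) let us approximate $g$ in both norms by multiples of realizable functions, so $G(P)\ge d/(24\tau)$. ∎

### A.5 Proof of Proposition 1

This is the construction of Lemma B.1 with $f(y)=\operatorname{sign}(y)\mathbb 1_{\{|y|>t\}}$. Here $N=\min(F,q,1-F)^2$, so $\xi\sim6q^2$ and $\nu\sim2q^2\log(1/q)$.

Write $g=g_f$, that is,

$$g(y)=\int_t^\infty\big(k(u,y)-k(-u,y)\big)\,dP(u).$$

Conditionally on $Y>t$, the overshoot $Y-t$ tends to $0$ in probability. Hence $\|g\|^2\sim2q^2$. For fixed $y$ we have $g(y)=o(q)$, so the pairs are escaping.

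For $\beta>0$, we claim that

$$J_\beta:=\int g(y)^2e^{-\beta y^2}dy=q^{\,2+2\beta/(1+\beta h^2)+o(1)}. \tag{A.4}$$

Since $\int k(u,y)^2e^{-\beta y^2}dy=Ce^{-\beta u^2/(1+\beta h^2)}$, Minkowski's inequality gives $J_\beta\le4Cq^2e^{-\beta t^2/(1+\beta h^2)}$. For the lower bound, let $y_t=t/(1+\beta h^2)$. For large $t$ and $y\in[y_t,y_t+1]$,

$$g(y)=\int_t^\infty k(u,y)\big(1-e^{-2uy/h^2}\big)\,dP(u)\ge\frac q4\,e^{-(t+1-y_t)^2/(2h^2)} .$$

Thus $J_\beta\ge q^2e^{-\beta t^2/(1+\beta h^2)-\mathcal O(t)}$. As $t^2\sim2\log(1/q)$, (A.4) follows.

Finally, $m(y)\propto e^{-y^2/(2+h^2)}$ and $\mu(y)^2\propto e^{-y^2/(1+h^2)}$, so $V\asymp m$. Therefore $D\asymp J_{\beta_0}$, where $\beta_0=\frac12-\frac1{2+h^2}$. The claim follows from $2\beta_0/(1+\beta_0h^2)=\gamma$. ∎

### A.6 Proof of Theorem 5

*Proof of (i).* Let $\hat g_j=\sum_lS_{lj}\,k(\cdot,Y_l)$. Then

$$\hat D=\frac1n\sum_j\|\hat g_j\|_{\hat V}^2,\qquad \hat\eta=\frac1{n\hat\tau}\sum_j\|\hat g_j\|^2,$$

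where $\|\cdot\|_{\hat V}$ is taken under $P_n$. The coefficients of $\hat g_j$ sum to zero, so $\hat g_j$ is a multiple of a function realizable under $P_n$. By Lemma B.1, $\hat\tau\|\hat g_j\|_{\hat V}^2\le G(P_n)\|\hat g_j\|^2$. Summing over $j$ proves (i).

*Proof of (ii).* Let $\sigma$ be a uniform permutation of the responses. We first bound the permutation distribution of $\hat D$ from below.

Let $na_n$ and $nb_n$ be the top eigenvalues of $\tilde{\mathbf K}_X$ and $\tilde{\mathbf K}_Y$, with unit eigenvectors $\mathbf u$ and $\mathbf v$. The numbers $a_n,b_n$ are the norms of the empirical covariance operators, so they converge in probability to positive constants. The matrices have bounded entries and zero row sums. By the eigenvalue equations, with probability tending to one, $\mathbf u$ and $\mathbf v$ sum to zero and have entries bounded by $Cn^{-1/2}$.

Since $\hat V\le1$ and $\mathbf S=\mathbf S\mathbf H$, we have, in the Frobenius norm,

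$$\hat D\ge\frac{\|\mathbf S\mathbf K_Y\|_F^2}{n^2}\ge\frac{\|\mathbf S\tilde{\mathbf K}_Y\|_F^2}{n^2}\ge\Big(\frac{a_nb_n}{a_n+\lambda}\Big)^2(\mathbf u^\top\mathbf v)^2 .$$

Permuting the responses permutes $\mathbf v$. By Theorem C.2, for every $M$ there is $c(M)>0$ such that $\mathbb P_\sigma(n\hat D^\sigma\ge M)\ge c(M)$ with probability tending to one. Consequently,

$$\mathbb P\big(n\hat D\le M,\ \pi_D<c(M)\big)\to0 . \tag{A.5}$$

Next, $\mathbb E_\sigma\tilde{\mathbf K}_Y^\sigma=\operatorname{Tr}(\tilde{\mathbf K}_Y)\,\mathbf H/(n-1)$, so $\mathbb E_\sigma\hat\eta^\sigma=\operatorname{Tr}(\mathbf S^2)/(n-1)$. Also, $\operatorname{Tr}(\mathbf S^2)\le\operatorname{Tr}(\mathbf S)\le\sup k_{\mathcal X}/\lambda$. Markov's inequality gives

$$\pi_\eta\le\frac{\sup k_{\mathcal X}}{\lambda\,(n-1)\,\hat\eta}. \tag{A.6}$$

Suppose that $\pi_D\to0$ in probability. By (A.5), $n\hat D\to\infty$ in probability. Since $\hat\tau\to\tau>0$, part (i) and Theorem 2(ii) give $n\hat\eta\to\infty$ in probability. Now apply (A.6).

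*Proof of (iii).* Let $\tilde{\mathbf x}=\mathbf H(X_1,\dots,X_n)^\top$. Since $X$ is binary, $\tilde{\mathbf K}_X=c\,\tilde{\mathbf x}\tilde{\mathbf x}^\top$ for a constant $c>0$. With $\hat g=\frac1n\sum_l\tilde x_l\,k(\cdot,Y_l)$, it follows that

$$\hat D=r_n\|\hat g\|_{\hat V}^2,\qquad \hat\eta=\frac{r_n\|\hat g\|^2}{\hat\tau},\qquad r_n=\frac{c^2n|\tilde{\mathbf x}|^2}{(c|\tilde{\mathbf x}|^2+n\lambda)^2}\ \xrightarrow{\ \mathbb P\ }\ \frac{c^2}{(c+\lambda)^2}.$$

The function $g$ of Appendix A.5 equals $\mathbb E[Xk(\cdot,Y)]$, and $\mathbb EX=0$. Thus $\|\hat g-g\|=\mathcal O_{\mathbb P}(n^{-1/2})$. Since $n\|g\|^2\sim2nq^2\to\infty$, (A.6) gives $\pi_\eta\to0$ in probability.

By (A.5), it remains to prove that $n\hat D=\mathcal O_{\mathbb P}(1)$. Inequality (A.3) for $P_n$ gives $\|\hat g-g\|_{\hat V}=\mathcal O_{\mathbb P}(n^{-1/2})$, so we only need to bound $\|g\|_{\hat V}$. We claim that, for some constant $C$ and with probability tending to one,

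$$\hat V(Y_i)\ge\exp\Big(-\frac{Y_i^2}{2+h^2}-C|Y_i|-C\Big)\quad\text{for all }i. \tag{A.7}$$

Let $T=\sqrt{2\log n}$ and $\theta=2/(2+h^2)$. With probability tending to one, $\max_i|Y_i|\le T$. For integers $|j|\le\theta T+2$, we have $nP([j,j+1])\ge n^{1-\theta^2-o(1)}$. By Chebyshev's inequality and a union bound, with probability tending to one, $P_n([j,j+1])\ge P([j,j+1])/2$ for all these $j$.

Choose $y_0$ so that $\theta y+2\le y$ and $k(0,y)\le k(\theta y,y)/2$ for all $y\ge y_0$. For $y_0\le y\le T$ and $j=\lceil\theta y\rceil$,

$$\hat V(y)=\frac12\iint\big(k(u,y)-k(v,y)\big)^2dP_n(u)\,dP_n(v)\ge\frac14\,P_n([j,j+1])\,P_n([-1,0])\,k(\theta y,y)^2 .$$

Since $\theta^2/2+(1-\theta)^2/h^2=1/(2+h^2)$, this gives the bound in (A.7) on $[y_0,T]$. The range $[-T,-y_0]$ is symmetric. On $[-y_0,y_0]$, $V$ is bounded below, and $\hat V\to V$ uniformly in probability because the empirical mean embeddings for $k$ and $k^2$ converge. This proves (A.7).

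On the event (A.7), $\|g\|_{\hat V}^2$ is at most

$$\frac1n\sum_ig(Y_i)^2\exp\Big(\frac{Y_i^2}{2+h^2}+C|Y_i|+C\Big).$$

For each $\beta\in(0,\beta_0)$, this sum has expectation $\mathcal O(J_\beta)$. Choose $\beta$ with $2\beta/(1+\beta h^2)>\gamma'$. By (A.4), $J_\beta=o(q^{2+\gamma'})=o(1/n)$. Markov's inequality completes the proof. ∎

## B Auxiliary Results

Assumption 1 is in force throughout this section.

**Lemma B.1 (Realizable functions).** *Let $f$ be measurable with $|f|\le1$ and $\int f\,dP=0$. Call $g_f=\int k(\cdot,u)f(u)\,dP(u)$ realizable. If $\mathbb P(X=\pm1\mid Y)=(1\pm f(Y))/2$, then*

$$R^2=g_f^2/V,\qquad D=\|g_f\|_V^2,\qquad \eta=\|g_f\|^2/\tau .$$

*If $\operatorname{supp}P=\mathcal Y=\mathbb R^d$, the multiples of realizable functions are dense in $\mathcal H$.*

*Proof.* The variable $X$ is uniform, and $\mathbb P_{Y\mid X}=(1+Xf)P$. Thus $g_X=Xg_f$, which gives the identities. The multiples of realizable functions form a subspace. If $g$ is orthogonal to it, then $\int gf\,dP=0$ for every bounded centered $f$, so $g$ is $P$-a.e. constant. Since $g$ is continuous and vanishes at infinity, $g=0$. ∎

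**Lemma B.2 (Locations with small mean).** *Let $\epsilon\in(0,1)$, and suppose that $I_k(Q)\le C\,I_{(k-\epsilon)_+^2}(Q)$ for every probability measure $Q$. Then*

$$\int_{\{\mu\le\epsilon\}}\frac{g^2}V\,dP\le C\|g\|^2\qquad\text{for all }g\in\mathcal H .$$

*If $2\epsilon\Gamma<1$, the hypothesis holds with $C=\Gamma/(1-2\epsilon\Gamma)$.*

*Proof.* Write $a=(k-\epsilon)_+^2$. If $\mu(y)\le\epsilon$, then

$$V(y)=\int\big(k(u,y)-\mu(y)\big)^2dP(u)\ge\int a(u,y)\,dP(u). \tag{B.1}$$

For $v>0$, let $f=(g/V)\mathbb 1_{\{\mu\le\epsilon,\,V\ge v\}}$, which is bounded. Put $J=\int fg\,dP=\int f^2V\,dP$. Then

$$J^2\overset{(a)}\le\|g\|^2I_k(|f|P)\overset{(b)}\le C\|g\|^2I_a(|f|P)\overset{(c)}\le C\|g\|^2\iint a(u,y)f(y)^2\,dP(u)\,dP(y)\overset{(d)}\le C\|g\|^2J .$$

In (a) we use the reproducing property, Cauchy–Schwarz and $k\ge0$. Step (b) is the hypothesis, which is homogeneous in $Q$. Step (c) uses $2|f(u)f(y)|\le f(u)^2+f(y)^2$ and the symmetry of $a$, and (d) is (B.1). Letting $v\to0$ proves the inequality.

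For the last claim, $a\ge k^2-2\epsilon k$, so $I_a(Q)\ge(\Gamma^{-1}-2\epsilon)\,I_k(Q)$. ∎

The next lemma controls the locations where centering can make $V$ much smaller than $m$. It combines the standard Christoffel function bound with the fact that the logarithm of the Gaussian kernel has rank at most $d+2$.

**Lemma B.3 (Logarithmic bound).** *For the Gaussian kernel on $\mathbb R^d$ and every $g\in\mathcal H$,*

$$\int\frac{\mu\log^2\mu}{V}\,g^2\,dP\le(d+2)\,\|g\|^2 .$$

*Proof.* Rescale so that $h=1$, and let $\phi(x)=(2/\pi)^{d/4}e^{-|x|^2}$. Then $k(u,y)=\int\phi(u-z)\phi(y-z)\,dz$. By Theorem C.1, we can write $g(y)=\int\phi(y-z)w(z)\,dz$ with $\int w^2\,dz=\|g\|^2$.

Let $\mathcal L$ be the span of $1,u_1,\dots,u_d,|u|^2$, restricted to $\operatorname{supp}P$. Let $\mathbf b$ be a vector of basis functions of $\mathcal L$. For $z\in\mathbb R^d$, define

$$dP_z(u)=\phi(u-z)\,dP(u),\qquad \mathbf M_z=\int\mathbf b\mathbf b^\top dP_z,\qquad C_z(y)=\mathbf b(y)^\top\mathbf M_z^{-1}\mathbf b(y).$$

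The matrix $\mathbf M_z$ is finite because $\phi$ decays rapidly. It is invertible because $P_z$ and $P$ have the same support. The function $C_z(y)$ is positive and jointly continuous, and

$$f(y)^2\le C_z(y)\int f^2\,dP_z\quad(f\in\mathcal L),\qquad \int C_z\,dP_z=\dim\mathcal L\le d+2. \tag{B.2}$$

Fix $y\in\operatorname{supp}P$. The function $f_y(u)=\log k(u,y)-\log\mu(y)$ belongs to $\mathcal L$, and $f_y(y)=-\log\mu(y)$. We use the elementary inequality $(s-t)^2\ge st\log^2(s/t)$ for $s,t>0$, followed by (B.2):

$$\begin{aligned}V(y)&\ge\mu(y)\int k(u,y)f_y(u)^2\,dP(u)=\mu(y)\int\phi(y-z)\int f_y^2\,dP_z\,dz\\&\ge\mu(y)\log^2\mu(y)\int\frac{\phi(y-z)}{C_z(y)}\,dz .\end{aligned}$$

On the other hand, Cauchy–Schwarz gives

$$g(y)^2\le\int\frac{\phi(y-z)}{C_z(y)}\,dz\ \int\phi(y-z)\,C_z(y)\,w(z)^2\,dz .$$

Combine the last two displays and integrate over $y$. By Tonelli's theorem and (B.2),

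$$\int\frac{\mu\log^2\mu}V\,g^2\,dP\le\int w(z)^2\int C_z\,dP_z\,dz\le(d+2)\|g\|^2 .\qquad∎$$

## C External Results

**Theorem C.1 (Steinwart and Christmann, 2008, Theorem 4.21).** *Suppose that $k(u,y)=\langle\Phi(u),\Phi(y)\rangle_{\mathcal W}$ for a map $\Phi$ into a Hilbert space $\mathcal W$. Then $\mathcal H$ consists of the functions $g=\langle w,\Phi(\cdot)\rangle_{\mathcal W}$ with $w\in\mathcal W$, and $\|g\|$ is the minimum of $\|w\|_{\mathcal W}$ over such representations.*

**Theorem C.2 (Wald and Wolfowitz, 1944).** *Let $\mathbf u_n,\mathbf v_n\in\mathbb R^n$ be unit vectors whose entries sum to zero and are bounded in absolute value by $Cn^{-1/2}$. For a uniform permutation $\sigma$, the variable $\sqrt n\sum_iu_{n,i}v_{n,\sigma(i)}$ converges in distribution to $N(0,1)$.*

Since Theorem C.2 holds for every such sequence, the convergence is uniform over the admissible vectors for fixed $C$.
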